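# A short proof of real-root dominance for scalar neutral differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the quasipolynomial $\Delta(s)=s+a+e^{-\tau s}(\alpha s+\beta)$ with real coefficients and $\tau>0$. It is known that when $\Delta$ has three distinct real roots, the largest lies strictly to the right of every other complex root. We prove this from Rolle's theorem and one elementary inequality for the hyperbolic cotangent. The proof needs no formulas for the coefficients, no frequency bound and no counting of zeros. The same reduction yields a necessary and sufficient condition for a real root to be strictly dominant. When such a root $s_1$ is also simple, we bound the solutions of the associated neutral equation by an explicit multiple of $e^{s_1t}$.

## 1. Introduction

We consider the scalar neutral equation

$$
\frac{d}{dt}\bigl(y(t)+\alpha y(t-\tau)\bigr)=-ay(t)-\beta y(t-\tau), \tag{NDE}
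$$

where $a,\alpha,\beta\in\mathbb R$ and $\tau>0$. Its characteristic quasipolynomial is

$$
\Delta(s)=s+a+e^{-\tau s}(\alpha s+\beta),\qquad s\in\mathbb C. \tag{1.1}
$$

This equation arises in the boundary control of a transport equation [2, 3]. It is also the linearization of a Hopfield neuron under delayed proportional-derivative (PD) feedback [1]. In both settings, one tunes the parameters to place a few real roots of $\Delta$, and one must then show that no other root lies further to the right.

Stability conditions for (1.1) have a long history; see [4] for $\alpha=0$ and [3, 5] for neutral equations. A sufficient condition for a real root to be dominant appears in [6], and roots of multiplicity three and two are treated in [7] and [8].

Our subject is the property known as *coexisting real roots induced dominance* (CRRID): if $\Delta$ has real roots $s_3<s_2<s_1$, then $s_1$ is strictly dominant. This is Theorem 3.1 of Tamekue, Boussaada and Trabelsi [1]. They trace the statement to Schmoderer, Boussaada and Niculescu [2, Theorem 5] and give a simplified proof, which is the simplest we know of. It has three stages.

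1. The coefficients are computed by Cramer's rule. A double-integral formula for a Vandermonde-type determinant [9] then gives $0<\alpha<e^{\tau s_1}$.
2. The first two derivatives of an auxiliary function are studied, to show that a root with $\Re(s)\ge s_1$ must satisfy $|\Im(s)|<1/\tau$.
3. Such a root is excluded by the Pólya–Szegő bound on the number of zeros in a horizontal strip [10, Part III, Problem 206.2].

The proof given here dispenses with all three stages. After centering at $s_1$, the characteristic equation becomes $\coth z-q/z=p$ with $p,q$ real. The two other real roots force $q<1$, by Rolle's theorem. For such $q$, the real part of $\coth z-q/z$ has the sign of $\Re(z)$, so all solutions lie on the same side of the imaginary axis. That $\coth z-1/z$ preserves the right half-plane is classical. Our contribution is to combine this fact with Rolle's theorem.

Section 2 contains two short lemmas. Together with the proof of Theorem 3.1, they form the whole argument, and they use no result from the references. The rest of Section 3 recovers the negativity criterion, the two-root dominance criterion and the three-root exponential estimate of [1], the last in a sharper form. Section 4 applies the results to the linearized neuron model.

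## 2. Problem settings and prerequisites

A root $s_1$ of $\Delta$ is called *strictly dominant* if every root $s\ne s_1$ satisfies $\Re(s)<\Re(s_1)$. For $q\in\mathbb R$, define

$$
G_q(z)=\coth z-\frac qz,\qquad z\in\mathbb C\setminus i\pi\mathbb Z .
$$

**Lemma 2.1 (Sign of the real part).** *If $q\le1$, then $\Re\,G_q(z)$ has the same sign as $\Re(z)$.*

*Proof.* For $z=x+i\omega$,

$$
\Re\,G_q(z)=\frac{\sinh x\cosh x}{\sinh^2x+\sin^2\omega}-\frac{qx}{x^2+\omega^2}.
$$

This is odd in $x$ and vanishes when $x=0$, so assume $x>0$. Since $\tanh x<x<\sinh x\cosh x$,

$$
\frac{\sinh^2x+\sin^2\omega}{\sinh x\cosh x}
=\tanh x+\frac{\sin^2\omega}{\sinh x\cosh x}
<x+\frac{\omega^2}{x}.
$$

Taking reciprocals gives $\Re\,G_q(z)>(1-q)x/(x^2+\omega^2)\ge0$. ∎

The lemma can also be read off from Euler's expansion of $\coth z$ into the partial fractions $1/(z-in\pi)$, $n\in\mathbb Z$.

**Lemma 2.2 (Centering at a real root).** *Let $s_1$ be any real root of $\Delta$, and put*

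$$
z=\frac\tau2(s-s_1),\qquad \theta=\alpha e^{-\tau s_1},\qquad c=-\tau(a+s_1).
$$

*Then*

$$
\frac\tau2e^{z}\Delta(s)=(1+\theta)\,z\cosh z+\bigl((1-\theta)z-c\bigr)\sinh z. \tag{2.1}
$$

*If $\theta\neq-1$, every root $s\ne s_1$ satisfies $z\notin i\pi\mathbb Z$ and*

$$
G_q(z)=p,\qquad\text{where}\quad q=\frac{c}{1+\theta},\quad p=\frac{\theta-1}{\theta+1}. \tag{2.2}
$$

*Proof.* The equality $\Delta(s_1)=0$ says that $\tau e^{-\tau s_1}(\alpha s_1+\beta)=c$. Hence

$$
\tau\Delta(s)=2z-c+e^{-2z}(2\theta z+c), \tag{2.3}
$$

and multiplying by $e^z/2$ gives (2.1). If $\theta\ne-1$, the right side of (2.1) does not vanish at the nonzero points of $i\pi\mathbb Z$. Dividing it by $(1+\theta)z\sinh z$ gives (2.2). ∎

## 3. Main results

Section 3.1 proves the dominance theorem. Section 3.2 treats the case of fewer assigned roots, and Section 3.3 estimates the solutions of (NDE). The notation of Lemma 2.2 is used throughout.

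### 3.1. Three distinct real roots

**Theorem 3.1 (Dominance of the largest real root).** *Let $a,\alpha,\beta\in\mathbb R$ and $\tau>0$. If $\Delta$ has real roots $s_3<s_2<s_1$, then $s_1$ is strictly dominant.*

*Proof.* The roots $s_3$ and $s_2$ correspond to points $z_3<z_2<0$. We have $\theta\ne-1$, since otherwise (2.1) equals $(2z-c)\sinh z$, which has at most two real zeros. Thus $G_q(z_3)=G_q(z_2)=p$ by (2.2). By Rolle's theorem, there is $\xi\in(z_3,z_2)$ with

$$
0=G_q'(\xi)=\frac{q}{\xi^2}-\frac1{\sinh^2\xi},
\qquad\text{that is,}\qquad
q=\Bigl(\frac{\xi}{\sinh\xi}\Bigr)^2<1 .
$$

Lemma 2.1 therefore applies, and it gives $p=G_q(z_2)<0$. Any root $s\ne s_1$ satisfies $\Re\,G_q(z)=p<0$. By Lemma 2.1 again, $\Re(z)<0$, which means $\Re(s)<s_1$. ∎

**Remark 3.2.** Differentiating (2.1) at $z=0$ shows that, at any real root $s_1$,

$$
\Delta'(s_1)=1+\theta-c,\qquad\text{which equals }(1+\theta)(1-q)\text{ if }\theta\ne-1. \tag{3.1}
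$$

Also, $p<0$ is equivalent to $|\theta|<1$. Under the hypothesis of Theorem 3.1, the proof thus gives $|\alpha|<e^{\tau s_1}$ and $\Delta'(s_1)>0$.

One may also center at $s_3$. The other two real roots then correspond to positive values of $z$, and the same argument gives $p>0$. Hence every root other than $s_1$ and $s_3$ lies in the strip $s_3<\Re(s)<s_1$.

The next statement contains the negativity criterion [1, Theorem 3.3].

**Proposition 3.3 (Sign of the dominant root).** *Fix real numbers $s_3<s_2<s_1$. For each $\tau>0$, exactly one real triple $(a,\alpha,\beta)$ makes them roots of $\Delta$. The map $\tau\mapsto a(\tau)$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,-s_1)$. In particular, $s_1<0$ if and only if $a(\tau_*)=0$ for some $\tau_*>0$. In that case $a(\tau)$ has the sign of $\tau-\tau_*$.*

*Proof.* The equation $\Delta(s_1)=0$ determines $\beta$ from $a$ and $\alpha$. Put $\zeta=-(a+s_1)$ and $d_j=s_1-s_j$. By (2.3), the equation $\Delta(s_j)=0$ is equivalent to

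$$
\theta+e^{-\tau d_j}=\zeta\int_0^\tau e^{-td_j}\,dt,\qquad j=2,3. \tag{3.2}
$$

Subtracting the two equations determines $\zeta$, and then $\theta$:

$$
\zeta=\frac{g(\tau)}{I(\tau)},\qquad g(t)=e^{-td_2}-e^{-td_3},\qquad I(\tau)=\int_0^\tau g(t)\,dt .
$$

On $(0,\infty)$, the function $g$ is positive, and

$$
\frac{g'(t)}{g(t)}=-d_2+\frac{d_3-d_2}{e^{t(d_3-d_2)}-1}
$$

is strictly decreasing. Since $g(0)=0$, it follows that $g(\tau)=\int_0^\tau g'>g'(\tau)I(\tau)/g(\tau)$. This says that $\zeta'(\tau)<0$. Finally, $\zeta\sim2/\tau$ as $\tau\to0$, and $\zeta\to0$ as $\tau\to\infty$. The claims follow from $a=-s_1-\zeta$. ∎

### 3.2. One or two assigned real roots

The two inequalities found in Remark 3.2 lead to an exact test. It describes part of the boundary of a shifted stability region, so it is closely related to the classical stability conditions mentioned in the introduction. It is included because Lemma 2.1 makes its proof short.

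**Theorem 3.4 (Test for strict dominance).** *A real root $s_1$ of $\Delta$ is strictly dominant if and only if $|\alpha|<e^{\tau s_1}$ and $\Delta'(s_1)\ge0$.*

*Proof.* If both inequalities hold, then $p<0$, and $q\le1$ by (3.1). Lemmas 2.1 and 2.2 give strict dominance.

Conversely, suppose that one of them fails.

- If $\Delta'(s_1)<0$, there is a larger real root, because $\Delta(s)\to+\infty$ as $s\to+\infty$.
- If $\theta=-1$, then $z=i\pi$ is a zero of (2.1).
- If $\theta=1$, then (2.1) at $z=i\omega$ equals $i(2\omega\cos\omega-c\sin\omega)$. This vanishes for some $\omega\in(\pi,2\pi)$.
- If $|\theta|>1$, replace $z$ by $z+in\pi$ in the right side of (2.3) and divide by $2in\pi$. As $n\to\infty$, the result converges locally uniformly to $1+\theta e^{-2z}$. This limit has a zero with real part $\frac12\ln|\theta|>0$. By Hurwitz's theorem, that zero is a limit of zeros of the approximating functions, so $\Delta$ has roots with $\Re(s)>s_1$.

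In each case $s_1$ is not strictly dominant. ∎

**Corollary 3.5 (Two real roots).** *Suppose that $\Delta$ has real roots $s_2<s_1$, and possibly others. Put $u=\tau(s_1-s_2)$ and $\Lambda=(a+s_1)/(s_1-s_2)$. Then $s_1$ is strictly dominant if and only if*

$$
-\frac{1-e^{-u}}{u-1+e^{-u}}\le\Lambda<1. \tag{3.3}
$$

*If $s_1$ and $s_2$ are simple and are the only real roots, this is equivalent to $-e^{\tau s_1}<\alpha\le0$.*

*Proof.* We have $c=-u\Lambda$. Equation (3.2) for $j=2$ and (3.1) give

$$
1+\theta=(1-\Lambda)(1-e^{-u}),\qquad \Delta'(s_1)=1-e^{-u}+\Lambda\,(u-1+e^{-u}).
$$

So (3.3) says that $\theta>-1$ and $\Delta'(s_1)\ge0$. These conditions imply $q\le1$, hence $p=G_q(-u/2)<0$, hence $|\theta|<1$. Theorem 3.4 now gives the first claim.

Under the last hypothesis, $\Delta'(s_1)>0$ and $\Delta$ is positive on $(-\infty,s_2)$. The latter forces $\alpha\le0$. Only the condition $\theta>-1$ remains. ∎

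The last assertion is [1, Theorem 3.14], together with the endpoint $\alpha=0$ from [1, Remark 3.15].

### 3.3. Exponential estimates

A solution of (NDE) with initial function $y_0\in C^0([-\tau,0];\mathbb R)$ is a continuous extension $y$ of $y_0$ to $[-\tau,\infty)$ such that $y(t)+\alpha y(t-\tau)$ is of class $C^1$ on $[0,\infty)$ and (NDE) holds there.

For three distinct real roots, [1, Section 3.4] gives a bound of order $e^{(s_1+\varepsilon)t}$ for each $\varepsilon>0$, by Laplace inversion. The next result allows $\varepsilon=0$. Its first step, subtracting a constant supplied by a first integral, goes back to Driver, Sasser and Slater [11]; see [12] for neutral equations. The use of the Cauchy–Schwarz inequality is standard for Lyapunov–Krasovskii functionals [13].

**Theorem 3.6 (Estimate at the rate $s_1$).** *Let $s_1$ be a real root of $\Delta$ with $|\theta|<1$ and $\gamma:=\Delta'(s_1)>0$. This holds, in particular, for the largest of three distinct real roots. Put $B=1+|\theta|+|c|$ and $R=B/\gamma$. Then every solution of (NDE) satisfies*

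$$
|y(t)|\le\frac{3BR^{3/2}}{1-|\theta|}\,\max(1,e^{\tau s_1})\;e^{s_1t}\,\|y_0\|_\infty\qquad(t\ge0).
$$

*Proof.* Set $w(t)=e^{-s_1\tau t}y(\tau t)$ and $N=\max_{[-1,0]}|w|$, so that $N\le\max(1,e^{\tau s_1})\|y_0\|_\infty$. Equation (NDE) becomes

$$
\frac d{dt}\bigl(w(t)+\theta w(t-1)\bigr)=c\,\bigl(w(t)-w(t-1)\bigr).
$$

Hence $K=w(t)+\theta w(t-1)-c\int_{t-1}^tw$ is constant for $t\ge0$, and $|K|\le BN$. Put $v=w-K/\gamma$ and $m(t)=\int_{t-1}^tv$. Since $\gamma=1+\theta-c$, we have $R\ge1$, $|v|\le2RN$ on $[-1,0]$, and

$$
v(t)+\theta v(t-1)=c\,m(t)\qquad(t\ge0). \tag{3.4}
$$

Consider

$$
E(t)=(1+\theta)\int_{t-1}^tv^2-c\,m(t)^2 .
$$

Differentiating and using (3.4) gives

$$
E'(t)=-(1-\theta)\bigl(v(t)-v(t-1)\bigr)^2\le0 .
$$

Together with the Cauchy–Schwarz inequality, this yields

$$
\gamma\,m(t)^2\le E(t)\le E(0)\le B(2RN)^2 .
$$

Thus $|m|\le2R^{3/2}N$, and (3.4) gives $|v(t)|\le|\theta|\,|v(t-1)|+2BR^{3/2}N$. By induction over intervals of length one,

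$$
|v(t)|\le\frac{2BR^{3/2}N}{1-|\theta|}\qquad(t\ge-1).
$$

Since $|w|\le|v|+RN$, the estimate follows. ∎

The exponent cannot be lowered, because $e^{s_1t}$ is itself a solution.

## 4. Application to delayed PD control of a linearized neuron

The model of [1] is $\dot y=-\nu y+\mu\tanh y+I$, with feedback $I(t)=-k_py(t-\tau)-k_d\dot y(t-\tau)$. Its linearization at zero is (NDE) with $a=\nu-\mu$, $\alpha=k_d$ and $\beta=k_p$.

Fix a delay $\tau>0$ and a target $s_1<0$, so that $c=\tau(\mu-\nu-s_1)$. By Theorem 3.4 and (3.1), the real gains that make $s_1$ a simple and strictly dominant root are exactly

$$
k_d=\theta e^{\tau s_1},\qquad k_p=\Bigl(\frac c\tau-\theta s_1\Bigr)e^{\tau s_1},\qquad \max(-1,\,c-1)<\theta<1 .
$$

Such gains exist if and only if $\tau(\mu-\nu-s_1)<2$. For each of them, Theorem 3.6 bounds the solutions of the linearized equation by a multiple of $e^{s_1t}$.

For example, take $\nu=1$, $\mu=2$, $s_1=-7$ and $\tau=\ln(5/4)$. Then $c\approx1.785$, and $\theta=4/5$ is admissible. It gives $k_d\approx0.17$ and $k_p\approx2.85$, the values used in [1, Section 4].

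## 5. Discussion

Theorem 3.1 rests on two facts: the sign property of $\coth z-q/z$ for $q\le1$, and the inequality $|\xi|<|\sinh\xi|$ for real $\xi\ne0$. The bound $|\alpha|<e^{\tau s_1}$, which the earlier proof has to establish first, is here a by-product.

The reduction to (2.2) uses that the equation has order one and a single delay. We make no claim about higher orders, several delays or the nonlinear model. Theorem 3.6 requires a simple, strictly dominant root, so it does not address the boundary cases $|\theta|=1$ and $\Delta'(s_1)=0$.
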